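# Projection-free Online Learning with Logarithmic Regret over Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

For strongly convex losses over a strongly convex set, the best known regret with one linear optimization (LO) per round is $O(\sqrt T)$, whereas projections give $O(\log T)$. Wan et al. (2022a) extended the former bound to $O(\sqrt T+d\log T)$ when gradients are delayed by at most $d$ rounds, and asked whether it can be improved. We show that the $\sqrt T$ term can be removed. Specifically, we propose anchored online gradient descent, a deterministic algorithm that makes one LO call per gradient. Over any strongly convex set and for any step sizes, it satisfies the regret inequality of projected gradient descent up to an additive, dimension-free $O(\log T)$ term. This gives $O(d\log T)$ regret for strongly convex losses and $O(\sqrt{\bar dT})$ regret for convex losses, where $\bar d$ is the average delay. Both rates match those of projection-based algorithms. We also determine the effect of weaker curvature. Over $q$-uniformly convex sets, the dimension-free minimax regret for strongly convex losses with one LO call per round is $d+T^{2(q-2)/(3q-2)}$, up to a logarithmic factor. Hence, logarithmic regret is possible exactly when $q=2$.

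## 1 Introduction

In online convex optimization (OCO), a player repeatedly picks a decision $x_t$ in a convex set $\mathcal K\subseteq\mathbb R^n$ and then pays $f_t(x_t)$ for an adversarial convex loss $f_t$. Its performance over $T$ rounds is measured by the regret
$$R(T)=\sum_{t=1}^Tf_t(x_t)-\min_{u\in\mathcal K}\sum_{t=1}^Tf_t(u).$$
Online gradient descent (OGD) has the optimal regret, which is $O(\sqrt T)$ for convex losses (Zinkevich, 2003) and $O(\log T)$ for strongly convex losses (Hazan et al., 2007). However, each of its steps requires a projection onto $\mathcal K$, which can be much slower than linear optimization (LO).

Algorithms that use only LO have weaker guarantees. Online Frank-Wolfe (OFW) attains $O(T^{3/4})$ regret for convex losses (Hazan and Kale, 2012) and $O(T^{2/3})$ regret for strongly convex losses (Wan and Zhang, 2021; Garber and Kretzu, 2021). Even when both the losses and the set are strongly convex, the best known bound is $O(\sqrt T)$ (Wan and Zhang, 2021).

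Wan et al. (2022a) showed that delayed feedback adds a separate term to these bounds. With maximum delay $d$, their delayed OFW has $O(\sqrt T+d\log T)$ regret for strongly convex losses and sets. The second term is also paid by projection-based algorithms, so the question is whether the first is a necessary cost of LO. Their paper ends by asking whether this bound can be improved, and whether $O(\sqrt{\bar dT\log T})$ regret is possible for convex losses over strongly convex sets, where $\bar d$ is the average delay.

In this paper, we answer both questions with optimal rates. Our algorithm does not take Frank-Wolfe steps. It uses each LO call to produce an interior point of $\mathcal K$, called the anchor, together with a feasible ball around it. It then averages an unconstrained gradient step with the anchor. Our contributions are as follows.

- First, over strongly convex sets, we prove that one LO call per gradient reproduces the regret inequality of OGD, for arbitrary step sizes, with an additive $O(\log T)$ term. In particular, the regret for strongly convex losses drops from $O(\sqrt T)$ to $O(\log T)$.
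- Second, under arbitrary unknown delays, we obtain $O(d\log T)$ regret for strongly convex losses and $O(\sqrt{\bar dT})$ regret for convex losses.
- Third, for strongly convex losses over $q$-uniformly convex sets, we prove that the minimax regret with $Q$ calls is $d+T/Q^{(q+2)/(3q-2)}$, up to a logarithmic factor. The lower bound covers randomized algorithms that observe entire loss functions.

Section 2 discusses earlier work, Section 3 states the algorithms and theorems, Section 4 contains the proofs, and Section 5 concludes.

## 2 Related Work

This section reviews LO-based online algorithms and delayed feedback, and identifies the existing ideas that we use.

### 2.1 Projection-free OCO Algorithms

For convex losses over general sets, the $T^{3/4}$ rate of OFW is now known to be optimal in high dimension (Weibel et al., 2026; Aggarwal, 2026; see also Sinha, 2026). Faster dimension-free rates therefore require more structure.

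Over polytopes, Garber and Hazan (2016) obtain logarithmic regret for strongly convex losses, with constants that depend on the dimension and on the polytope. Over strongly convex sets, Mhammedi (2022a) obtains $O(\sqrt{T\log T})$ regret for convex losses with two calls per round. Follow-the-leader has logarithmic regret over these sets if the losses are linear and the cumulative gradient grows linearly (Huang et al., 2016), and Kerdreux et al. (2021) extend that analysis to uniformly convex sets. Membership and separation oracles give rates close to those of OGD (Levy and Krause, 2019; Mhammedi, 2022b; Garber and Kretzu, 2022), but are a different form of access to $\mathcal K$. For the offline LO complexity of strongly convex sets, see Garber and Hazan (2015), Grimmer and Liu (2026), and Pokutta (2026).

Our upper bounds use the interpretation of online learning as dual ascent (Shalev-Shwartz and Singer, 2006), and the stability of LO and the gauge function of curved sets (Vial, 1982; Abernethy et al., 2018; Molinaro, 2020). Barriers have been used to avoid projections by Abernethy et al. (2008b) and Gatmiry and Mhammedi (2023), whose methods need derivatives of a self-concordant barrier. We access a barrier only through its conjugate, whose gradient costs one LO call.

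### 2.2 OCO under Delayed Feedback

Weinberger and Ordentlich (2002) and Joulani et al. (2013) handle delays by running several copies of a learner. With projections, a single learner attains $O(\sqrt{\bar dT})$ regret for convex losses (Quanrud and Khashabi, 2015) and $O(d\log T)$ regret for strongly convex losses (Wan et al., 2022b; see Qiu et al., 2025, for refinements). Like Joulani et al. (2016) and Wan et al. (2022a), we process gradients in order of arrival and charge the delay to the movement of the iterates. Ryabchenko et al. (2026) develop a general reduction of this kind.

## 3 Main Results

We first fix the setting. We then present anchored OGD for strongly convex sets, followed by upper and lower bounds for uniformly convex sets.

### 3.1 Preliminaries

The gradient $\nabla f_t(x_t)$ arrives at the end of round $t+d_t-1$, where $d_t\ge1$. We write
$$\mathcal F_t=\{k:k+d_k-1=t\},\qquad d=\max_td_t,\qquad \bar d=\frac1T\sum_{t=1}^Td_t.$$
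An LO call at $\theta$ returns $v(\theta)\in\arg\max_{x\in\mathcal K}\langle\theta,x\rangle$. All norms are Euclidean, and gradients of losses may be subgradients.

**Definition 1.** A function $f$ is $\beta$-strongly convex over $\mathcal K$ if $f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\frac\beta2\|y-x\|^2$ for all $x,y\in\mathcal K$.

**Definition 2.** Let $\alpha>0$ and $q\ge2$. The set $\mathcal K$ is $(\alpha,q)$-uniformly convex if, for all $x,y\in\mathcal K$ and $a\in[0,1]$, it contains the ball with center $ax+(1-a)y$ and radius $a(1-a)\frac\alpha2\|x-y\|^q$. When $q=2$, it is called $\alpha$-strongly convex.

**Assumption 1.** For all $t$ and $x\in\mathcal K$, we have $\|\nabla f_t(x)\|\le G$.

**Assumption 2.** The set $\mathcal K$ is compact and convex, has diameter at most $D$, and contains the ball of radius $\rho>0$ about the origin.

For a uniformly convex set, the inner ball can be found with two LO calls. Suppose the diameter equals $D$. Applying Definition 2 to a diameter shows that every width of $\mathcal K$ is at least $\alpha D^q/4$. Thus, for any unit vector $e$, the points $v(e)$ and $v(-e)$ are at least this far apart. After moving the origin to their midpoint, Assumption 2 holds with
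$$\rho=\frac\alpha8\|v(e)-v(-e)\|^q\ge\frac\alpha8\left(\frac{\alpha D^q}4\right)^q.$$

### 3.2 Anchored OGD for Strongly Convex Sets

Let $h(\theta)=\max_{x\in\mathcal K}\langle\theta,x\rangle$ be the support function, and let $\gamma(x)=\inf\{a>0:x\in a\mathcal K\}$ be the gauge. For $\mu>0$, define
$$\Phi(\theta)=h(\theta)-\mu\ln\left(1+\frac{h(\theta)}\mu\right),\qquad \lambda(\theta)=\frac{\mu}{\mu+h(\theta)}.$$
The function $\Phi$ is the conjugate of the barrier $-\mu\gamma(x)-\mu\ln(1-\gamma(x))$. One LO call gives its gradient $(1-\lambda(\theta))v(\theta)$, which serves as our anchor. By convexity, the ball of radius $\rho\lambda(\theta)$ about the anchor lies in $\mathcal K$.

This ball shrinks as $\theta$ grows. Over a strongly convex set, however, the local Lipschitz constant of $\nabla\Phi$ shrinks at the same rate. Algorithm 1 uses this balance to remain feasible with only one update of $\theta$ per gradient.

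---

**Algorithm 1: Anchored OGD**

1. **Input:** $G$, $\rho$, $\mu$, and a rule for the step sizes $\eta_i>0$.
2. **Initialization:** set $y_1=\theta_1=0$ and $i=1$.
3. In each round $t=1,\dots,T$, play $x_t=y_i$ and query $\nabla f_t(x_t)$. Then perform steps 4–7 for each $k\in\mathcal F_t$.
4. Set $g_i=\nabla f_k(x_k)$ and $z_i=y_i-\eta_ig_i$.
5. Compute $v_i=v(\theta_i)$, and set
$$\lambda_i=\frac{\mu}{\mu+\langle\theta_i,v_i\rangle},\qquad p_i=(1-\lambda_i)v_i,\qquad L_i=\frac{\rho\lambda_i}{16G}.$$
6. Set $s_i=(z_i-p_i)/(\eta_i+L_i)$.
7. Set $y_{i+1}=z_i-\eta_is_i$ and $\theta_{i+1}=\theta_i+s_i$, and increase $i$ by one.

---

Equivalently, $y_{i+1}=(L_iz_i+\eta_ip_i)/(L_i+\eta_i)$. Each update takes one LO call and $O(n)$ further operations.

**Theorem 1.** Suppose $\mathcal K$ is $\alpha$-strongly convex and Assumption 2 holds. Let
$$\mu=\frac{16GD(D+1/\alpha)}{\rho}.$$
For any vectors with $\|g_i\|\le G$ and any $\eta_i>0$, the updates of Algorithm 1 satisfy $y_i\in\mathcal K$ and $\|y_{i+1}-y_i\|\le5G\eta_i$. Moreover, for every $N\ge1$ and $u\in\mathcal K$,
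$$\sum_{i=1}^N\langle g_i,y_i-u\rangle\le\sum_{i=1}^N\left(\frac{\|y_i-u\|^2-\|y_{i+1}-u\|^2}{2\eta_i}+\frac{\eta_i}2\|g_i\|^2\right)+\mu\ln(1+N).\tag{1}$$

**Remark 1.** Apart from its last term, (1) is the usual inequality for projected OGD. In the absence of delays, $\eta_i=1/(\beta i)$ therefore gives
$$R(T)\le\frac{G^2}{2\beta}(1+\ln T)+\mu\ln(1+T)$$
for $\beta$-strongly convex losses, which improves the $O(\sqrt T)$ bound of Wan and Zhang (2021). For convex losses, $\eta_i=D/(G\sqrt T)$ gives $GD\sqrt T+\mu\ln(1+T)$. Neither the losses nor the boundary of $\mathcal K$ need to be smooth, and the adversary may be adaptive.

### 3.3 Anchored OGD with Arbitrary Delays

If update $i$ takes place in round $t$, then $b_i=t-i$ queried gradients remain unused. The player knows this backlog, so it can be used to set the step sizes without knowledge of the delays or of time stamps.

**Theorem 2.** Suppose $\mathcal K$ is $\alpha$-strongly convex and Assumptions 1 and 2 hold. Take $\mu$ as in Theorem 1.

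(a) For $\beta$-strongly convex losses, Algorithm 1 with $\eta_i^{-1}=\beta(i+\max_{j\le i}b_j)$ has
$$R(T)\le\frac{17G^2d}{\beta}\left(1+\ln\left(1+\frac Td\right)\right)+\mu\ln(1+T).$$

(b) For convex losses, Algorithm 1 with $\eta_i=D/(G\sqrt{2V_i})$, where $V_i=\sum_{j\le i}(1+10b_j)$, has
$$R(T)\le GD\sqrt{20\bar dT}+\mu\ln(1+T).$$

**Remark 2.** Theorem 2 answers both questions of Wan et al. (2022a), and its rates are optimal even among algorithms that use projections. Indeed, under a constant delay $d\le T$, repeating each loss $d$ times (Weinberger and Ordentlich, 2002) turns the standard lower bounds over a Euclidean ball (Abernethy et al., 2008a) into $\Omega(d\log(T/d))$ and $\Omega(\sqrt{dT})$.

### 3.4 Implicit Anchored OGD for Uniformly Convex Sets

For $q>2$, the gradient of $\Phi$ need only be Hölder continuous. We therefore replace steps 5 and 6 by an inexact proximal step. Set $\mu=54GD$, $\eta_i=1/(\beta i)$, and
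$$L_i=\frac{\rho\lambda(\theta_i)}{48G},\qquad\sigma_i=\eta_i+L_i,\qquad\delta_i=\frac{G\min\{\eta_i,L_i\}}{10\sigma_i}.$$
With $F_i(s)=\Phi(\theta_i+s)-\langle z_i,s\rangle+\frac{\sigma_i}2\|s\|^2$, we use a restarted fast gradient method to find $s_i$ such that
$$\|s_i\|\le18G,\qquad F_i(s_i)\le\min_{\|s\|\le18G}F_i(s)+\frac{\sigma_i\delta_i^2}2.\tag{2}$$

To meet a budget of $Q$ calls, we group the gradients in order of arrival into batches of size $B$, and let $g_i$ be the average of batch $i$. The calls of an update are spread over the following rounds, during which the latest completed iterate is played. In this way, the computation time becomes an additional delay. For $q=2$, we use the same batching and step sizes with the update and the parameter $\mu$ of Theorem 1. Define
$$\omega=\frac{q+2}{3q-2}.$$

**Theorem 3.** Suppose $\mathcal K$ is $(\alpha,q)$-uniformly convex, the losses are $\beta$-strongly convex, and Assumptions 1 and 2 hold. For all integers $T\ge2$ and $Q\ge1$, there is a batch size for which the above algorithm is feasible, makes at most $Q$ LO calls in total and at most $\lceil Q/T\rceil$ per round, and has
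$$R(T)=O\left(\left(d+\frac{T}{Q^{\omega}}\right)\log T\right).$$
The implied constant depends only on $G,\beta,D,\rho,\alpha$, and $q$.

### 3.5 Lower Bound for Uniformly Convex Sets

Consider an algorithm that is given $n,T,Q$ and the parameters $G,\beta,D,\rho,\alpha,q$, and that learns about $\mathcal K$ only through LO. We call it admissible if, on every instance with these parameters, it almost surely makes at most $Q$ calls and plays only feasible decisions. It may be randomized, and it may observe all of $f_t$ immediately after round $t$.

**Theorem 4.** For every $q\ge2$, there is $\alpha_q>0$ with the following property. Let $1\le Q\le T^{1/\omega}$ and $(G,\beta,D,\rho,\alpha)=(6,1,4,1/2,\alpha_q)$. There is a dimension $n$ in which every admissible algorithm has
$$\mathbb E[R(T)]\ge\frac{T}{600\,Q^{\omega}}$$
for some fixed set and some fixed loss sequence.

**Remark 3.** Together with the delay lower bound in Remark 2, Theorems 3 and 4 determine the dimension-free minimax regret for $d\le T$ up to a logarithmic factor. With one call per round, it is $d+T^{2(q-2)/(3q-2)}$. The exponent is positive for every $q>2$, and it tends to the exponent $2/3$ of OFW as $q\to\infty$. For $q=2$, Theorem 4 also shows that logarithmic regret requires $\Omega(T/\log T)$ calls.

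## 4 Theoretical Analysis

The regret bounds follow from a telescoping argument for $\Phi$. The main work is to prove feasibility, because the radius of the feasible ball changes with $\theta$ and the algorithm never tests membership.

### 4.1 Preliminaries for the Analysis

Under Assumption 2, the gauge is subadditive and satisfies $\gamma(x)\le\|x\|/\rho$. It is therefore $(1/\rho)$-Lipschitz. Moreover, $x\in\mathcal K$ if and only if $\gamma(x)\le1$.

We use three lemmas. The first collects the properties of $\Phi$.

**Lemma 1.** Suppose $\mathcal K$ is $(\alpha,q)$-uniformly convex and Assumption 2 holds. Let $\nu=1/(q-1)$. Then $\Phi$ is convex and differentiable, with
$$\nabla\Phi(\theta)=(1-\lambda(\theta))v(\theta),\qquad\gamma(\nabla\Phi(\theta))=1-\lambda(\theta).$$
For all $\theta,\theta'$,
$$\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|\le(D+\alpha^{-\nu})\left(\frac D\mu\max\{\lambda(\theta),\lambda(\theta')\}\,\|\theta-\theta'\|\right)^\nu.\tag{3}$$
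If $\|\theta-\theta'\|\le\mu/(2D)$, then
$$\frac23\le\frac{\lambda(\theta')}{\lambda(\theta)}\le\frac32.\tag{4}$$

The second lemma is the key to feasibility. It shows that the anchor can move only a short distance during any run of large dual steps, however long that run is.

**Lemma 2.** Let $H>0$. Consider vectors $p_i,s_i$ and numbers $L_i>0$ for $0\le i\le j$, with $s_0=0$, and put $w_i=p_i+L_is_i$. Suppose that for $1\le i\le j$ there is $\eta_i>0$ such that
$$\|w_i-w_{i-1}\|\le\eta_i(\|s_i\|+H),\qquad(\eta_i+L_i)\|s_i\|\le L_{i-1}\|s_{i-1}\|+\eta_iH.\tag{5}$$
Then some $m\in\{0,\dots,j\}$ satisfies $L_j\|s_j\|\le2HL_m$ and $\|p_j-p_m\|\le8HL_m$.

The third lemma converts progress in the dual into a regret bound.

**Lemma 3.** Let $\theta_1=0$, $\theta_{i+1}=\theta_i+s_i$, and $y_{i+1}=y_i-\eta_i(g_i+s_i)$, where $\|s_i\|\le\mu/D$. If
$$\Phi(\theta_{i+1})-\Phi(\theta_i)\le\langle y_{i+1},s_i\rangle+\frac{\eta_i}2\|s_i\|^2+\varepsilon_i\tag{6}$$
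for all $i\le N$, then (1) holds with $\sum_{i\le N}\varepsilon_i$ added to its right side.

### 4.2 Proof of Theorem 1

Set $\theta_0=s_0=p_0=0$, $\lambda_0=1$, and $L_0=\rho/(16G)$. For all $i\ge0$, we have
$$p_i=\nabla\Phi(\theta_i),\qquad y_{i+1}=p_i+L_is_i.\tag{7}$$

Since $\mu/(2D)\ge8G$, inequalities (3) and (4) show that $\nabla\Phi$ is $2L_i$-Lipschitz on the open ball of radius $8G$ about $\theta_i$. It follows that $\theta\mapsto L_i\theta-\nabla\Phi(\theta)$ is $L_i$-Lipschitz on that ball. Indeed, if $\Phi$ is twice continuously differentiable, the Jacobian of this map is symmetric with eigenvalues in $[-L_i,L_i]$. The general case follows by mollifying $\Phi$.

We prove by induction that $\|s_j\|\le4G$. Suppose this holds for all $i<j$. For each such $i$, the preceding observation and (7) give
$$\|y_{i+1}-p_{i+1}\|=\|L_is_i-(\nabla\Phi(\theta_i+s_i)-\nabla\Phi(\theta_i))\|\le L_i\|s_i\|.$$
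Consequently, for $1\le i\le j$,
$$(\eta_i+L_i)\|s_i\|=\|y_i-\eta_ig_i-p_i\|\le L_{i-1}\|s_{i-1}\|+\eta_iG.$$
We also have $\|y_{i+1}-y_i\|\le\eta_i(\|s_i\|+G)$. Thus, Lemma 2 applies with $H=G$ and $w_i=y_{i+1}$. For the resulting index $m$, the Lipschitz property of the gauge gives
$$\lambda_j=1-\gamma(p_j)\ge1-\gamma(p_m)-\frac{8GL_m}\rho=\frac{\lambda_m}2.$$
Hence $\|s_j\|\le2GL_m/L_j\le4G$, which completes the induction.

The bound $\|y_{i+1}-y_i\|\le5G\eta_i$ follows immediately. Moreover, by (7),
$$\gamma(y_{i+1})\le1-\lambda_i+\frac{4GL_i}\rho=1-\frac{3\lambda_i}4,$$
so every iterate is feasible. Finally, the local smoothness of $\Phi$ gives
$$\Phi(\theta_{i+1})-\Phi(\theta_i)\le\langle p_i,s_i\rangle+L_i\|s_i\|^2=\langle y_{i+1},s_i\rangle.$$
Lemma 3 with $\varepsilon_i=0$ proves (1). ∎

### 4.3 Proof of Lemma 1

Let $w$ be a unit vector and $x\in\mathcal K$. Apply Definition 2 to $x$ and $v(w)$, use the optimality of $v(w)$, divide by $a$, and let $a\to0$. This gives
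$$\langle w,v(w)-x\rangle\ge\frac\alpha2\|v(w)-x\|^q.$$
In particular, the maximizer is unique. Adding two such inequalities gives $\|v(w)-v(w')\|\le(\|w-w'\|/\alpha)^\nu$ for unit vectors $w,w'$. If these are the directions of nonzero $\theta,\theta'$, then $\|\theta-\theta'\|^2\ge\|\theta\|\|\theta'\|\|w-w'\|^2$. Therefore,
$$\|v(\theta)-v(\theta')\|\le\left(\frac{\|\theta-\theta'\|}{\alpha\min\{\|\theta\|,\|\theta'\|\}}\right)^\nu.\tag{8}$$

The function $a\mapsto a-\mu\ln(1+a/\mu)$ is convex and nondecreasing on $[0,\infty)$, so $\Phi$ is convex. Away from zero, we have $\nabla h=v$ and $\gamma(v)=1$, which gives the two stated identities. They also hold at zero, because $\Phi(\theta)=O(\|\theta\|^2)$.

To prove (3), write $\Delta=\|\theta-\theta'\|$, and suppose that $h=h(\theta)\le h'=h(\theta')$. Let $S=\mu+h$. Then
$$\|\nabla\Phi(\theta)-\nabla\Phi(\theta')\|\le\frac hS\|v(\theta)-v(\theta')\|+D|\lambda(\theta)-\lambda(\theta')|.$$
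The first term vanishes if $h=0$. Otherwise, both norms in the denominator of (8) are at least $h/D$, so this term is at most
$$\frac hS\left(\frac{D\Delta}{\alpha h}\right)^\nu\le\left(\frac{D\Delta}{\alpha S}\right)^\nu.$$
For the second term, $|h-h'|\le D\Delta$ implies
$$|\lambda(\theta)-\lambda(\theta')|\le\min\{1,D\Delta/S\}\le(D\Delta/S)^\nu.$$
This proves (3). Finally, if $\Delta\le\mu/(2D)$, then $\mu+h$ and $\mu+h'$ are both at least $\mu$ and differ by at most $\mu/2$. This proves (4). ∎

### 4.4 Proof of Lemmas 2 and 3

For Lemma 2, let $E_i=L_i\|s_i\|$, and let $m\le j$ be the last index with $\|s_m\|\le2H$. For $m<i\le j$, we have $\|s_i\|+H\le3(\|s_i\|-H)$. Hence, by (5),
$$\|w_i-w_{i-1}\|\le3\eta_i(\|s_i\|-H)\le3(E_{i-1}-E_i).$$
Summing gives $\|w_j-w_m\|\le3(E_m-E_j)$. In particular, $E_j\le E_m\le2HL_m$, and
$$\|p_j-p_m\|\le E_j+3(E_m-E_j)+E_m\le8HL_m.$$

For Lemma 3, write $z_i=y_i-\eta_ig_i=y_{i+1}+\eta_is_i$. Expanding $\|z_i-u\|^2$ in these two ways gives
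$$\langle g_i,y_i-u\rangle=\frac{\|y_i-u\|^2-\|y_{i+1}-u\|^2}{2\eta_i}+\frac{\eta_i}2\|g_i\|^2-\langle s_i,y_{i+1}-u\rangle-\frac{\eta_i}2\|s_i\|^2.$$
By (6), the last two terms sum to at most $\langle\theta_{N+1},u\rangle-\Phi(\theta_{N+1})+\sum_i\varepsilon_i$. Since $u\in\mathcal K$ and $h(\theta_{N+1})\le\mu N$,
$$\langle\theta_{N+1},u\rangle-\Phi(\theta_{N+1})\le h(\theta_{N+1})-\Phi(\theta_{N+1})\le\mu\ln(1+N).\qquad∎$$

### 4.5 Proof of Theorem 2

For the analysis, we also process the gradients that arrive after round $T$. An update $i$ in round $t$ then has backlog $b_i=\min\{t,T\}-i$. Let $i(t)$ be the update that uses the gradient of round $t$, and let $\tau_t$ be the index of the iterate played in round $t$.

There are exactly $b_i$ rounds $t$ with $\tau_t\le i<i(t)$. Therefore,
$$\sum_t\|x_t-y_{i(t)}\|\le\sum_ib_i\|y_{i+1}-y_i\|.\tag{9}$$
All gradients from rounds up to $t-d$ are used before round $t$, so $b_i\le d-1$. Moreover, $t-\tau_t$ is the number of gradients outstanding at the start of round $t$, and $i(\cdot)$ is a permutation. Thus,
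$$\sum_ib_i=\sum_t(i(t)-\tau_t)=\sum_t(t-\tau_t)\le\sum_t(d_t-1).\tag{10}$$

For part (a), strong convexity and Assumption 1 imply $\beta\|x-u\|\le2G$ for all $x,u\in\mathcal K$. Hence, when $\|g\|\le G$, the function $x\mapsto\langle g,x-u\rangle-\frac\beta2\|x-u\|^2$ is $3G$-Lipschitz over $\mathcal K$. Definition 1 and (9) give
$$\sum_t(f_t(x_t)-f_t(u))\le\sum_t\left(\langle\nabla f_t(x_t),y_{i(t)}-u\rangle-\frac\beta2\|y_{i(t)}-u\|^2\right)+3G\sum_ib_i\|y_{i+1}-y_i\|.\tag{11}$$

Now apply Theorem 1, with the convention $\eta_0^{-1}=0$. The coefficients $\frac12(\eta_i^{-1}-\eta_{i-1}^{-1}-\beta)$ of $\|y_i-u\|^2$ are nonnegative and sum to at most $\beta d/2$. These terms therefore contribute at most $2G^2d/\beta$. Apart from $\mu\ln(1+T)$, the remaining terms are at most
$$G^2\sum_i\eta_i\left(\frac12+15b_i\right)\le\frac{15G^2}\beta\sum_{i=1}^T\frac{1+b_i}{i+b_i}\le\frac{15G^2}\beta\sum_{i=1}^T\frac d{i+d-1}.$$
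The last sum is at most $1+d\ln(1+T/d)$, which proves (a).

For part (b), inequality (11) holds with $\beta=0$ and with $G$ in place of $3G$. Theorem 1 gives
$$R(T)\le\frac{D^2}{2\eta_T}+\frac{G^2}2\sum_i\eta_i(1+10b_i)+\mu\ln(1+T)\le GD\sqrt{2V_T}+\mu\ln(1+T),$$
where we used $\sum_i(V_i-V_{i-1})/\sqrt{V_i}\le2\sqrt{V_T}$. By (10), $V_T\le10\bar dT$. ∎

### 4.6 Proof of Theorem 3

We first establish an analogue of Theorem 1 for the implicit update.

**Lemma 4.** Under the assumptions of Theorem 3, the updates defined by (2) satisfy $y_i\in\mathcal K$ and $\|y_{i+1}-y_i\|\le19G\eta_i$. They also satisfy (1) with $G^2\sum_{i\le N}\eta_i$ added to its right side.

To count the LO calls, we use the following known result.

**Lemma 5** (Nemirovskii and Nesterov, 1985; see also Nesterov, 2015). Let $F$ be convex with $\|\nabla F(s)-\nabla F(s')\|\le H\|s-s'\|^\nu$ on a Euclidean ball, where $H$ and $\nu\in(0,1]$ are known. Starting from a point of the ball within a known distance $r$ of a minimizer, the fast gradient method finds an $\varepsilon$-minimizer over the ball with $O(1+(Hr^{1+\nu}/\varepsilon)^{2/(1+3\nu)})$ gradient evaluations.

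Let $q>2$, so that $\nu<1$. Each gradient of $F_i$ costs one LO call. By (3), (4), and $\sigma_i=O(1)$, the Hölder constant of $\nabla F_i$ on $\{\|s\|\le18G\}$ is $O(L_i^\nu+\sigma_i)=O(\sigma_i^\nu)$.

Start from $s=0$ and $r=18G$, and apply Lemma 5 with $\varepsilon=\sigma_ir^2/8$. Since $F_i$ is $\sigma_i$-strongly convex, the output is within $r/2$ of the minimizer. Halve $r$ and repeat, stopping after the first stage with $r\le2\delta_i$. The output then satisfies (2).

A stage costs $O(1+(\sigma_ir)^{-2(1-\nu)/(1+3\nu)})$ calls. Since $h(\theta_i)\le18GD(i-1)$, we have $\lambda(\theta_i)\ge1/i$, and thus $\sigma_i\delta_i=\Omega(1/i)$. Summing the geometric series shows that update $i$ costs at most
$$c_0\,i^{2(1-\nu)/(1+3\nu)}=c_0\,i^{1/\omega-1}$$
calls, for a constant $c_0\ge1$. For $q=2$, the same bound holds with $c_0=1$.

Let $M=\min\{T,\lfloor(Q/c_0)^\omega\rfloor\}$. If $M=0$, then $Q$ is bounded by a constant, and it suffices to take $B>T$ and play the origin throughout. Otherwise, take $B=\lceil T/M\rceil=O(1+T/Q^\omega)$. There are at most $M$ full batches, and each update costs at most $Q/M\le B\lceil Q/T\rceil$ calls. Hence, the total budget is respected, and each update can be completed within $B$ rounds.

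As before, we continue the updates after round $T$ for the analysis. Batch $i$ is complete by round $iB+d-1$. By induction, update $i$ finishes by round $(i+1)B+d-1$. At that time, at most $B+d$ queried gradients belong to later batches. The argument for (11) therefore applies to the rounds in full batches, with $b_i\le B+d$. The remaining rounds contribute at most $BGD$. Using Lemma 4, or Theorem 1 when $q=2$, we obtain
$$R(T)\le B\left(\frac{3G^2}2\sum_{i=1}^M\eta_i+\mu\ln(1+M)\right)+57G^2(B+d)\sum_{i=1}^M\eta_i+BGD.$$
Since $\eta_i=1/(\beta i)$, this is $O((B+d)\log T)$. ∎

### 4.7 Proof of Lemma 4

Let $s_i^*$ be the minimizer of $F_i$ over $\mathbb R^n$. Define
$$\xi_i=s_i-s_i^*,\qquad p_i=\nabla\Phi(\theta_i+s_i^*),\qquad w_i=p_i+L_is_i^*.$$
The optimality condition is $z_i=p_i+\sigma_is_i^*$, so $w_i=y_{i+1}+\eta_i\xi_i$. At index zero, set all vectors to zero and $L_0=L_1$. Note that (4) now applies to points at distance at most $27G$.

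We prove by induction that $\|s_j^*\|\le18G$. Suppose this holds for all $i<j$. Then (2) and strong convexity give $\|\xi_i\|\le\delta_i$ for $1\le i<j$. For $1\le i\le j$, monotonicity of $\nabla\Phi$ gives
$$\langle p_i-p_{i-1},s_i^*+\xi_{i-1}\rangle\ge0.$$
Taking the inner product of the identity
$$z_i-p_{i-1}+\sigma_i\xi_{i-1}=(p_i-p_{i-1})+\sigma_i(s_i^*+\xi_{i-1})$$
with $s_i^*+\xi_{i-1}$, we deduce that
$$\sigma_i\|s_i^*\|\le\|z_i-p_{i-1}\|+2\sigma_i\|\xi_{i-1}\|\le L_{i-1}\|s_{i-1}^*\|+\eta_iG+(\eta_{i-1}+2\sigma_i)\|\xi_{i-1}\|.$$
The last term is absent when $i=1$. For $i\ge2$, (4) gives $\sigma_i\le\frac32\sigma_{i-1}$, so this term is at most
$$4\sigma_{i-1}\delta_{i-1}\le\tfrac25\eta_{i-1}G\le\eta_iG.$$
The same estimate gives $\|w_i-w_{i-1}\|\le\eta_i(\|s_i^*\|+2G)$. Thus, (5) holds for $s_i^*$ with $H=2G$.

Since $L_{j-1}\le\frac32L_j$, the second inequality in (5) first gives the crude bound $\|s_j^*\|\le27G$. We may therefore apply (4) to $\theta_i$ and $\theta_i+s_i^*$ for all $i\le j$. For the index $m$ given by Lemma 2,
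$$\frac32\lambda(\theta_j)\ge1-\gamma(p_j)\ge1-\gamma(p_m)-\frac{16GL_m}\rho\ge\frac23\lambda(\theta_m)-\frac13\lambda(\theta_m).$$
Hence $L_m\le\frac92L_j$, and $\|s_j^*\|\le4GL_m/L_j\le18G$. This completes the induction.

Feasibility follows from
$$\|y_{i+1}-p_i\|\le18GL_i+\eta_i\delta_i\le19GL_i\le\tfrac23\rho\lambda(\theta_i)\le\rho(1-\gamma(p_i)).$$
The movement bound follows from $\|s_i\|\le18G$. Finally, comparing $s_i$ with $0$ in (2) gives (6) with $\varepsilon_i=\sigma_i\delta_i^2/2\le\eta_iG^2$. Lemma 3 completes the proof. ∎

### 4.8 Proof of Theorem 4

Following Weibel et al. (2026), we use a chain of points that share a common walk and are hidden by a random rotation (Woodworth and Srebro, 2016). As in Aggarwal (2026), the losses come in phases, and feasibility on indistinguishable sets restricts the decisions. The additional ingredient is a penalty on the tail sums of the mixing weights. It makes the set uniformly convex while still letting each call advance only one step along the chain.

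**The sets.** Let
$$m=\lceil Q^\omega\rceil\le T,\qquad k=16\lceil Q/m\rceil,\qquad\epsilon=\frac1{100m},\qquad\ell=\epsilon\sqrt k,\qquad N=mk+1.$$
Since $k\le32Q/m\le32m^{2(q-2)/(q+2)}$, we have
$$\ell\le\frac1{10},\qquad k\ell^q\le1024\,\epsilon^2.\tag{12}$$

We work in $\mathbb R\times E_1\times\dots\times E_m$, where each $E_j$ has a large dimension $n_0$. Independently for each $j$, draw a uniformly random orthonormal family $e_{j,1},\dots,e_{j,k}$ in $E_j$. Put $u_j=\frac\ell k\sum_le_{j,l}$, so that $\|u_j\|=\epsilon$. Define the atoms
$$a_0=0,\qquad a_{(j-1)k+l}=u_1+\dots+u_{j-1}+\ell e_{j,l},\qquad a_N=u_1+\dots+u_m,$$
where $1\le j\le m$ and $1\le l\le k$. The $k$ atoms with a given $j$ form block $j$.

For a probability vector $\pi$ on $\{0,\dots,N\}$, write $A\pi=\sum_i\pi_ia_i$ and $\bar\pi_i=\sum_{i'>i}\pi_{i'}$. Define
$$\Psi(\pi)=\frac{\epsilon^2}k\sum_{i=0}^{N-1}(\bar\pi_i+\bar\pi_i^2)+\epsilon^2\sum_{j=1}^m\bar\pi_{jk}^2.$$
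Then $0\le\Psi\le5m\epsilon^2=\epsilon/20$. For $0\le i\le N$, let
$$\mathcal K_i=\left\{(x_0,A\pi+z):\ \operatorname{supp}\pi\subseteq\{0,\dots,i\},\ \ x_0^2+\|z\|^2+\|z\|+\Psi(\pi)\le1\right\}.$$
The actual decision set is $\mathcal K_N$.

**Lemma 6.** There is $\alpha_q>0$, depending only on $q$, such that every $\mathcal K_i$ is $(\alpha_q,q)$-uniformly convex and lies between the balls of radii $1/2$ and $2$ about the origin. Moreover, let $\delta=\epsilon^2/(10k)$, and let $(w_0,w)$ be a unit vector with
$$\max_{i'\le N}\langle w,a_{i'}\rangle\le\max_{i'\le i}\langle w,a_{i'}\rangle+\delta.\tag{13}$$
Then the sets $\mathcal K_i,\dots,\mathcal K_N$ all give the same LO answer at $(w_0,w)$.

**The losses.** Divide the rounds into $m$ consecutive phases whose lengths differ by at most one. In phase $j$, use
$$f^{(j)}(x_0,x)=2(1-x_0)+\|\Pi_jx-u_j\|+\tfrac12\left((1-x_0)^2+\|x\|^2\right),$$
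where $\Pi_j$ is the orthogonal projection onto $E_j$. This loss is $1$-strongly convex, has subgradients of norm at most $6$ on the ball of radius $2$, and is nonnegative on $\mathcal K_N$. The point $(1-\epsilon/20,a_N)$ lies in $\mathcal K_N$ and has loss at most $\epsilon/9$ in every round.

Let $i_j=(j-1)k+k/2$. For a point of $\mathcal K_{i_j}$, the vector $\Pi_jA\pi$ lies in the span of $e_{j,1},\dots,e_{j,k/2}$. Its distance from $u_j$ is therefore at least $\epsilon/\sqrt2$. Since $2(1-x_0)\ge1-x_0^2\ge\|z\|$, it follows that
$$f^{(j)}\ge\epsilon/\sqrt2\quad\text{on }\mathcal K_{i_j}.\tag{14}$$

**The ideal run.** We may assume that all queries are unit vectors. Run the algorithm against the following oracle, which keeps a pointer $i$, initially zero. At the start of phase $j$, the pointer is raised to $\max\{i,(j-1)k\}$. At each call, it is raised to $\min\{i+1,N\}$, and the query is answered over $\mathcal K_i$ for the new value of $i$. The run is stopped if it exceeds the budget.

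**Lemma 7.** If $n_0$ is large enough, then with probability at least $9/10$, every query in the ideal run satisfies (13) for the pointer used to answer it.

Call phase $j$ good if the pointer is at most $i_j$ at its end. Let $r_j$ be the final pointer in phase $j$ minus $(j-1)k$, and let $Q_j$ be the number of calls in that phase. With $r_0=0$, we have $r_j\le(r_{j-1}-k)_++Q_j$. Summing gives
$$\sum_j\min\{r_j,k\}\le Q.$$
Hence, at most $2Q/k\le m/8$ phases are not good, and they contain at most $T/4$ rounds.

Use the same internal randomness for the ideal run and for the runs on all the sets $\mathcal K_i$. On the event of Lemma 7, Lemma 6 implies that the ideal run equals the run on $\mathcal K_N$. Up to the end of a good phase $j$, it also equals the run on $\mathcal K_{i_j}$. Each of these finitely many sets, with the same losses, is a valid instance. By admissibility, the decisions in a good phase $j$ therefore lie in $\mathcal K_{i_j}$ almost surely on this event. By (14),
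$$\mathbb E[R(T)]\ge\frac9{10}\cdot\frac{3T}4\cdot\frac\epsilon{\sqrt2}-\frac{T\epsilon}9\ge\frac{T\epsilon}3\ge\frac T{600\,Q^\omega}.$$
Some fixed choice of the orthonormal families attains this bound. ∎

### 4.9 Proof of Lemmas 6 and 7

For Lemma 6, taking $\pi$ concentrated at $0$ shows that $\mathcal K_i$ contains the ball of radius $1/2$. Since $\|(x_0,z)\|\le1$ and $\|A\pi\|\le\sqrt m\,\epsilon+\ell\le1$, the set lies in the ball of radius $2$.

The function $x_0^2+\|z\|^2+\|z\|$ is $5$-Lipschitz on the ball of radius $2$. Consequently, if the defining constraint has slack $s$, then $(x_0,z)$ can be moved by $s/5$ in any direction without leaving the set.

Consider two points of $\mathcal K_i$, and let $\Delta$ denote the difference between their parameters. Put
$$W=(\Delta x_0)^2+\|\Delta z\|^2+\frac{\epsilon^2}k\|\Delta\bar\pi\|^2+\epsilon^2\sum_j(\Delta\bar\pi_{jk})^2\le5.$$
Their convex combination with weight $a$ has slack at least $a(1-a)W$. On the other hand,
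$$A\pi=\sum_j\bar\pi_{jk}u_j+\ell\sum_{j,l}\pi_{(j-1)k+l}\,e_{j,l},$$
so the distance between the two points is at most $2\sqrt W+\ell\|\Delta\pi\|$. We have $\|\Delta\pi\|\le2\min\{1,\|\Delta\bar\pi\|\}$. Hence, by (12),
$$(\ell\|\Delta\pi\|)^q\le2^q\ell^q\|\Delta\bar\pi\|^2\le2^{q+10}W.$$
Because $W\le5$, the $q$-th power of the distance is at most $C_qW$, where $C_q$ depends only on $q$. This proves uniform convexity with $\alpha_q=2/(5C_q)$.

Next, assume (13), and suppose that the maximizer over $\mathcal K_N$ has a representation with $\bar\pi_i>0$. Move all mass above index $i$ to the best atom with index at most $i$. The linear objective decreases by at most $\delta\bar\pi_i$. No tail sum increases, and $\Psi$ decreases by at least $\epsilon^2\bar\pi_i/k=10\delta\bar\pi_i$. We can therefore move $(x_0,z)$ by $2\delta\bar\pi_i$ along $(w_0,w)$. The net change in the objective is positive, which is a contradiction. Thus, the unique maximizer lies in $\mathcal K_i$, and Lemma 6 follows.

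For Lemma 7, fix $i<mk$, and let $J=\lfloor i/k\rfloor+1$ be the block containing $a_{i+1}$. Let $\mathcal G_i$ be the $\sigma$-field generated by the algorithm's randomness, by $u_J$, and by the vectors $e_{j,l}$ with $(j-1)k+l\le i$. We call the other vectors $e_{j,l}$ hidden.

As long as the pointer is at most $i$, the ideal run is determined by $\mathcal G_i$. At most one call moves the pointer from $i$ to $i+1$. Let $w^{(i)}$ be the component of its query in $E_1\times\dots\times E_m$, or zero if there is no such call. Then $w^{(i)}$ is $\mathcal G_i$-measurable.

Given $\mathcal G_i$, each $e_{j,l}$ with $j>J$ is uniform on the unit sphere of $E_j$. The difference of two distinct hidden vectors in block $J$ is orthogonal to $u_J$ and to all revealed vectors. By rotational invariance, it is conditionally uniform on a sphere of radius $\sqrt2$ in a subspace of dimension at least $n_0-k$. Thus, the inner product of $w^{(i)}$ with any of these vectors or differences has second moment at most $2/(n_0-k)$.

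Let $\zeta=\delta/(m+1)$. For large $n_0$, Chebyshev's inequality and a union bound show that, with probability at least $9/10$, all these inner products have absolute value at most $\zeta$, simultaneously for all $i$.

On this event, let $U=\max_{i'\le i+1}\langle w^{(i)},a_{i'}\rangle$. Every atom of block $J$ has value at most $U+\ell\zeta$: revealed atoms have value at most $U$, and hidden ones can be compared with $a_{i+1}$. The same bound holds for the average of the block, which is $u_1+\dots+u_J$. Each atom after block $J$ is this average plus at most $m$ vectors of the form $u_j$ or $\ell e_{j,l}$ with $j>J$. Its value is therefore at most $U+(m+1)\ell\zeta\le U+\delta$. This is (13) for the pointer $i+1$. The remaining calls are answered with pointer $N$, for which (13) is trivial. ∎

## 5 Conclusion and Future Work

Over strongly convex sets, replacing each projection of OGD by one LO call costs only an additive logarithmic term. This gives the optimal rates for convex and strongly convex losses, with or without delays. Over $q$-uniformly convex sets with $q>2$, the cost for strongly convex losses is polynomial, and we have determined its exponent.

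Two questions remain open. First, our constants depend on $D/\rho$, so they are not uniform over sets of arbitrarily small diameter with a fixed $\alpha$, and the optimal dependence on these parameters is unknown. Second, a logarithmic factor separates Theorems 3 and 4.
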